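\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Quasi-Polynomial Learning Algorithms under\\ Product-Dominated Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give algorithms for learning polytopes and noisy halfspaces that assume nothing about tails, moments, or anti-concentration. A distribution on $\R^n$ is \emph{$K$-product-dominated} if it is bounded above by a sum of $K$ product distributions, none of which is known to the learner. This class contains every distribution with independent coordinates and is stable under marginals, products, mixtures, and conditioning. Up to negligible mass, it contains the standard multivariate Cauchy, Pareto, and $t$ distributions. Under any such distribution, we learn intersections of $k$ halfspaces to error $\epsilon$ in time $N^{O(\log N)}$, where $N=nkK/\epsilon$. The exponent matches the statistical query lower bound for the uniform distribution on the Boolean cube. When an $\eta$ fraction of the labeled distribution is arbitrary, we learn any function of $k$ halfspaces to error $(1+\gamma)\eta+\epsilon$, in quasi-polynomial time for polylogarithmic $k/\gamma$. The proofs combine a list-decoding theorem for product vectors with an argument that repeatedly doubles the frequency at which an unknown linear form is resolved.
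\end{abstract}

\section{Introduction}

Fast algorithms for learning a halfspace with adversarial noise, or an intersection of halfspaces, rely on assumptions about the instance distribution. Awasthi, Balcan, and Long~\cite{ABL} tolerated adversarial noise under log-concave distributions and asked for wider classes. Balcan and Zhang~\cite{BZ} responded with $s$-concave distributions, whose main attraction is that they allow fat tails. Their motivating examples are the Cauchy, Pareto, and $t$ distributions. For isotropic $s$-concave distributions with $s\ge-1/(2n+3)$, they learn origin-centered halfspaces with noise, and intersections of two such halfspaces without noise.

Two gaps separate that class from the data it is meant to describe. First, an $n$-dimensional Pareto or $t$ distribution with tail index $a$ is $s$-concave only for $s\le-1/(n+a)$, so the above range requires $a\ge n+3$. Second, the class does not survive the operations by which data sets are formed, and a better range of $s$ cannot repair this. Balcan and Zhang point out that marginalization changes $s$. Taking products is worse. Two independent Cauchy features have density of order $t^{-2}$ at $(2t,0)$ and $(0,2t)$, but of order $t^{-4}$ at $(t,t)$. Their joint distribution is therefore not $s$-concave for any $s$, even $s=-\infty$. Mixing two populations, or conditioning on a non-convex event, can also destroy the property.

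This paper studies a class that covers the three examples and survives all of these operations. We ask only that the distribution be bounded above by a sum of $K$ product distributions. We obtain noise-tolerant learning under this assumption, and we learn intersections of polynomially many halfspaces in arbitrary position. The running times are quasi-polynomial.

\head{Which distributions are product-dominated?}
Independent features with arbitrary laws have $K=1$. They may be discrete, multimodal, or without any finite moment. A latent class model with $K$ classes qualifies, and conditioning it on an unknown event of probability $p$ multiplies $K$ by $\lceil 1/p\rceil$. The standard multivariate Pareto and $t$ distributions qualify for every tail index $a>0$, up to mass $\epsilon$, with $K=\poly(n,1/\epsilon,1/a)$ (Lemma~\ref{lem:examples}). The definition depends on the coordinate system, and we make no claim for general $s$-concave distributions.

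\subsection{Our Contributions}

\head{Structural Results.}
The analysis in~\cite{BZ} compares the probability of a band with its width, and the disagreement of two halfspaces with their angle. Both comparisons fail here, since a hyperplane may carry constant mass. We replace them with the following results, which hold after each coordinate is discretized.

\begin{theorem}[Informal]
Each of the following can be done in quasi-polynomial time.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \emph{(List Decoding)} Given a unit tensor and a rough cover of product vectors having correlation $e^{-L}$ with it, compute a cover of them with size $e^{O(L)}$ and squared radius $O(L)$. (Theorem~\ref{thm:decode})
\item \emph{(Dominating Mixture)} Given samples from a product-dominated distribution, compute an explicit mixture of products that dominates almost all of it up to a polynomial factor. (Theorem~\ref{thm:cover})
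\item \emph{(Features)} Given a product distribution $\rho$ and samples from any distribution $\nu$, compute a linear space that approximates every halfspace in $L_1(\nu)$, outside a single set of inverse polynomial $\rho$-measure. The accuracy is inverse polylogarithmic in general. For halfspaces that $\nu$ avoids, the space gives one-sided approximations of inverse polynomial accuracy. (Theorem~\ref{thm:features})
\end{enumerate}
\end{theorem}

\head{Intersections of Many Halfspaces:}
We learn intersections of $k$ halfspaces in time $N^{O(\log N)}$, where $N=nkK/\epsilon$ (Theorem~\ref{thm:polytope}). Earlier bounds for general product distributions have an exponent polynomial in $1/\epsilon$~\cite{BOW}. For $k$ and $1/\epsilon$ polynomial in $n$, our bound improves on the published bounds we know of even for the Gaussian distribution and the Boolean cube. It matches Verbeurgt's bound~\cite{Ver} for the special case of CNF formulas under the uniform distribution.

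\head{Adversarial Noise:}
Suppose an $\eta$ fraction of the labeled distribution is arbitrary, in both instances and labels. We learn a halfspace, or any function of $k$ halfspaces, to error $(1+\gamma)\eta+\epsilon$ (Theorem~\ref{thm:noise}). The approximation factor does not depend on $n$, on $K$, or on the tails.

\medskip
Table~\ref{tab} compares these results with earlier work. Section~\ref{sec:lower} discusses the tightness of the exponents.

\begin{table}[t]
\centering\small
\caption{Comparison with earlier work. Here $m=O(\log(k/\epsilon))$ and $\gamma>0$ is any constant.}
\label{tab}
\begin{tabular}{l|l|l|l}
\hline
Target & Distribution & Error & Time\\
\hline
Two centered halfspaces & $s$-concave~\cite{BZ} & $\epsilon$ & polynomial\\
\hline
Intersection of $k$ & uniform on the cube~\cite{Kane} & $\epsilon$ & $n^{O(\log k/\epsilon^2)}$\\
halfspaces & smooth w.r.t.\ a Gaussian~\cite{DIKM} & $\epsilon$ & $n^{m}\exp(m^{O(m)})$\\
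 & product~\cite{BOW} & $\epsilon$ & $n^{\poly(k/\epsilon)}$\\
 & product-dominated (here) & $\epsilon$ & $N^{O(\log N)}$\\
\hline
One halfspace, & $s$-concave, centered target~\cite{BZ} & $O(\eta)+\epsilon$ & polynomial\\
noise rate $\eta$ & uniform on the cube~\cite{DIM} & $O(\eta\log^5(1/\eta))+\epsilon$ & polynomial\\
 & product~\cite{BOW} & $\eta+\epsilon$ & $n^{\poly(1/\epsilon)}$\\
 & product-dominated (here) & $(1+\gamma)\eta+\epsilon$ & $N^{O(\log N)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Our Techniques}

\head{Frequency Doubling:}
Let $S$ be an unknown linear form. To approximate $\one[S>0]$ at resolution about $1/\lambda$, it suffices to approximate $e^{\ii\xi S}$ for $|\xi|\le\lambda$. Each of these functions is a product over the coordinates. We maintain a short list of product functions that roughly covers them, for all relevant $S$ at once. Multiplying members of the list doubles $\lambda$, but it also increases the radius and the size of the cover. We restore both by list decoding. This works for every frequency $\xi$ at which the characteristic function of $S$ under the data is at least inverse polynomial.

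\head{One-Sided Distributions Have a Large Spectrum:}
The positive examples of a polytope all lie on one side of each facet. Their characteristic function in the direction of that facet is therefore bounded and analytic in a half-plane. If even an inverse polynomial fraction of them is within distance $O(\log N)/\lambda$ of the facet, Jensen's inequality forces this function to be at least inverse polynomial on half of $[-\lambda,\lambda]$. So doubling continues until the band next to the facet is almost empty, and at that resolution the facet can be separated from the positive examples. Each step multiplies only a constant number of list members, which keeps the exponent at $O(\log N)$.

\head{Change of Density:}
The dominating products are unknown, and part of the data may not be dominated at all. We fit a sum-of-squares density to the sample by approximate maximum likelihood. Its optimality condition turns any sample into a tensor of norm at most one. Decoding this tensor finds the square roots of the hidden products. The same step later supplies the tensor from which we decode the functions $e^{\ii\xi S}$.

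\section{Related Work}

\head{Log-Concave and S-Concave Distributions:}
Baum's algorithm~\cite{Baum} for two origin-centered halfspaces was extended to log-concave distributions in~\cite{KLT} and to $s$-concave distributions in~\cite{BZ}. Under log-concavity, Zheng~\cite{Zheng} obtained a constant-factor agnostic learner for general halfspaces. Diakonikolas, Kane, and Ma~\cite{DKM} obtained factor $1+\gamma$ for functions of a constant number of halfspaces. Diakonikolas, Iakovidis, Kane, and Ma~\cite{DIKM} treat distributions that are smooth with respect to a Gaussian, including learning intersections with one-sided noise. These last two papers are the closest to ours in their guarantees. We follow them in boosting a weak learner that tolerates conditioning. Their weak learners match moments on the cells of a partition, which is unavailable in our setting. Our boosting step is the branching program method of~\cite{MM,KS}.

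\head{Product Distributions:}
Low-degree regression~\cite{KOS,KKMS,Kane} extends to arbitrary products and their mixtures~\cite{BOW}, with degree polynomial in $1/\epsilon$. For one halfspace on the uniform cube, error $\widetilde O(\eta)$ is attainable in polynomial time~\cite{DIM}. Without distributional assumptions, recent algorithms for functions of a few halfspaces take subexponential time~\cite{APS,Sub}. The reduction from halfspaces to bounded product functions is due to Gopalan, Kane, and Meka~\cite{GKM}, who used it for pseudorandomness. Such exponentials also appear in~\cite{Sub}.

\head{Product States and Density Fitting:}
Bakshi et al.~\cite{BBK} learn the closest product state to a quantum state, with exponent polynomial in the inverse accuracy. We borrow their scheme of adding one coordinate at a time, maintaining a cover, and bounding its size by near-orthogonality. Chen et al.~\cite{CGYZ} obtain a logarithmic exponent when the factors come from a finite separated set. Theorem~\ref{thm:decode} allows arbitrary factors and asks only for a coarse cover. Its rounding step is a Gaussian contraction of the kind used in tensor decomposition~\cite{BKS}. Lemma~\ref{lem:density} is an approximate form of the classical optimality condition for mixture likelihoods~\cite{Lin}. Sum-of-squares densities are used for Gaussian mixtures in~\cite{PSD}.

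\section{Preliminary}

\head{Notations:}
Labels lie in $\{0,1\}$, and the error of $h$ is $\Pr[h(x)\ne y]$. Logarithms are natural. We write $|\nu|$ for the mass of a measure, $\nu\wedge\mu$ for the minimum of two measures, and $\E_Z$ for the average over a sample $Z$. We count arithmetic operations on real numbers, and treat eigenvector computations and Gaussian sampling as polynomial-time primitives. ``With high probability'' means probability $1-\delta$ at the cost of a factor $\poly(\log(1/\delta))$ in time and samples, which we omit. This allows a union bound over all subroutine calls.

\subsection{From S-Concavity to Product Domination}

\begin{definition}
A measure on $\R^n$ is \emph{$K$-product-dominated} if it is at most $\mu_1+\dots+\mu_K$ for some product probability measures $\mu_j$. A distribution $\cP$ on $\R^n\times\{0,1\}$ is \emph{$(K,\eta)$-admissible for $f$} if there is a measure $\cP^\circ\le\cP$ of mass at least $1-\eta$ on which $y=f(x)$ and whose $x$-marginal is $K$-product-dominated. We call $\cP^\circ$ the \emph{clean part}.
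\end{definition}

The parameter $\eta$ accounts for both label noise and failure of the distributional assumption. Our algorithms are given $K$, but not $\eta$ or the $\mu_j$.

\begin{lemma}[Closure and Examples]\label{lem:examples}
(a) Marginals and coordinatewise maps preserve $K$. Mixtures add the values of $K$, and products multiply them. Conditioning on an event of probability $p$ replaces $K$ by $K\lceil1/p\rceil$.

(b) Let $a>0$. The distributions with densities proportional to $(1+\|x\|^2/a)^{-(n+a)/2}$ on $\R^n$ and to $(1+\sum_ix_i)^{-(n+a)}$ on $\R_+^n$ each have a $K$-product-dominated part of mass at least $1-\epsilon$, with $K=\poly(n,1/\epsilon,1/a)$.
\end{lemma}

\subsection{Finite Alphabets and Product States}

Most of the analysis takes place on $\Omega=\Omega_1\times\dots\times\Omega_n$, where $|\Omega_i|\le q$ and $n,q\ge2$. We identify measures on $\Omega$ with their mass functions. A \emph{threshold function} on $\Omega$ has the form $\one[\sum_iW_i(x_i)>0]$, for arbitrary $W_i:\Omega_i\to\R$. A \emph{reference product} is a product distribution $\rho$ whose nonzero one-dimensional probabilities are at least $1/(nq)$. When $\rho$ is fixed, we shrink the alphabets to its support.

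Let $\cH=\cH_1\otimes\dots\otimes\cH_n$, where each $\cH_i$ is a complex Hilbert space of dimension at most $q$. Inner products are linear in the first argument. A \emph{product state} is a tensor product $\phi=\otimes_i\phi_i$ of unit vectors. We use the pseudometric
\[
d(\phi,\psi)^2=\sum_i\min_{|z|=1}\|\phi_i-z\psi_i\|^2=\sum_i2\bigl(1-|\ip{\phi_i}{\psi_i}|\bigr).
\]
For a list $\cL$ of product states, let $V_D(\cL)$ be the span of the product states that differ from some member of $\cL$ in at most $D$ factors. It is spanned by at most $|\cL|(nq)^D$ explicit product states. Inner products factor over coordinates, so linear algebra in this space takes time polynomial in that number.

We use two choices of $\cH$. In $\ell_2(\Omega)$, the square root of a product distribution is a product state. In $L_2(\rho)$, every \emph{phase} is a product state, where a phase is a function $\prod_i\phi_i(x_i)$ with $|\phi_i|\equiv1$.

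\section{Structural Results for Product-Dominated Distributions: A Toolkit}

This section states the tools behind both learning algorithms. Their proofs are in the appendices.

\subsection{List Decoding of Product States}

The radius and size of the output below do not depend on the input radius $R$. This lets us apply the theorem polynomially many times in succession without accumulating error.

\begin{theorem}[List Decoding]\label{thm:decode}
There are an absolute constant $C_0\ge1$ and a randomized algorithm with the following guarantee. The input consists of numbers $1\le L\le R$, a list $\cL$ of product states, and a vector $T$ with $\|T\|\le1$, written as a linear combination of product states. In time polynomial in the input size and $(nq)^R$, the algorithm returns a list $\cL'$ of at most $e^{C_0L}$ product states. With high probability, for every product state $\psi$,
\[
d(\psi,\cL)^2\le R\ \text{ and }\ |\ip T\psi|\ge e^{-L}\quad\Longrightarrow\quad d(\psi,\cL')^2\le C_0L.
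\]
\end{theorem}

\subsection{Change of Density and Approximation}

\begin{lemma}[Change of Density]\label{lem:density}
Let $Z$ be a finite multiset in $\Omega$. Let $\cF$ be either a finite family of distributions, or the family $\{|F|^2\omega:F\in V,\ \|F\|_{L_2(\omega)}=1\}$ for a subspace $V$, where $\omega$ is the counting measure or a reference product. Given $p_0\in\cF$ with $p_0\ge(nq)^{-n}$ everywhere, one can compute in polynomial time an everywhere positive convex combination $p$ of members of $\cF$ such that $\E_Z[p'/p]\le2$ for all $p'\in\cF$.
\end{lemma}

For a subspace $V\subseteq L_2(\rho)$ containing the constants and a function $H$ on $\Omega$, define the norm
\[
\|H\|_V=\sup\bigl\{\|H\|_{L_2(\sigma)}:\ \sigma\text{ is a measure with }\|F\|_{L_2(\sigma)}\le\|F\|_{L_2(\rho)}\text{ for all }F\in V\bigr\}.
\]
It satisfies $\|H\|_{L_2(\rho)}\le\|H\|_V\le\|H\|_\infty$, and it equals the $L_2(\rho)$ norm on $V$. An approximation in this norm transfers to an arbitrary sample once a set of small $\rho$-measure is removed.

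\begin{lemma}[Filter]\label{lem:filter}
Given $\rho$, $V$, $Z$, and $\theta\in(0,1)$, one can compute in polynomial time a set $\cX$ with $\rho(\cX^c)\le\theta$ such that the empirical measure $\kappa$ of $Z$, restricted to $\cX$ and not renormalized, satisfies
\[
\int|H|\,d\kappa\le\sqrt{2/\theta}\;\|H\|_V\qquad\text{for every }H.
\]
The set $\cX$ is a sublevel set of a sum of functions $|F|^2$ with $F\in V$.
\end{lemma}

The next lemma shows that a coarse cover yields very accurate linear approximations.

\begin{lemma}[Approximation]\label{lem:approx}
There is an absolute constant $C_1$ such that the following hold for $R\ge1$ and even $D\ge2$.

(a) If $\mu,\rho$ are product distributions with $d(\sqrt\mu,\sqrt\rho)^2\le R$ in $\ell_2(\Omega)$, then some nonnegative $F\in V_D(\sqrt\rho)$ satisfies $\|F-\sqrt\mu\|_2\le e^{C_1R-D/2}$.

(b) If $\chi,\phi$ are phases with $d(\chi,\phi)^2\le R$ in $L_2(\rho)$, and $V$ contains $1$ and $V_D(\phi)$, then some $F\in V$ satisfies $\|F-\chi\|_V\le e^{C_1R-D/2}$.
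\end{lemma}

\subsection{Finding a Dominating Mixture}

The hidden products need not be identifiable from the data. We can nevertheless find an explicit substitute for them.

\begin{theorem}[Dominating Mixture]\label{thm:cover}
Given $\tau\in(0,1/3]$ and samples from any distribution $\nu$ on $\Omega$, one can compute in time $(nq)^{O(\log(1/\tau))}$ an everywhere positive mixture $\bar\rho$ of reference products with the following property. For each fixed product distribution $\mu$, with high probability, $\mu\le\tau^{-C_2}\bar\rho$ outside a set of $(\nu\wedge\mu)$-mass at most $4\tau$. Here $C_2$ is an absolute constant.
\end{theorem}

\subsection{Features for Threshold Functions}

\subsubsection{One-Dimensional Case}

Write $\hat\kappa(\xi)=\int e^{\ii\xi u}\,d\kappa(u)$. If $\kappa$ has some mass near the origin, then sums of a few frequencies at which $\hat\kappa$ is large fill a long interval.

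\begin{lemma}[Large Spectrum]\label{lem:spectrum}
Let $\tau\in(0,1/3]$, $\ell=\lceil\log(1/\tau)\rceil$, and $\lambda>0$. Let $\kappa$ be a finitely supported measure on $\R$ with $|\kappa|\le1$ and $\kappa(\{|u|<6\ell/\lambda\})\ge\tau$. Put
\[
G=\{\xi\in(-\lambda,\lambda):|\hat\kappa(\xi)|>e^{-49\ell}\}.
\]
Every number in $[-2\lambda,2\lambda]$ is a sum of at most $m$ elements of $G$, where (a) $m=\lceil160\ell/\tau\rceil$ in general, and (b) $m=16$ if $\kappa$ is supported on $(-\infty,0]$.
\end{lemma}

\subsubsection{High-Dimensional Case}

The following theorem has two modes. In the \emph{two-sided} mode, $\mathcal T$ is the class of all threshold functions and $m$ is as in Lemma~\ref{lem:spectrum}(a). In the \emph{one-sided} mode, $\mathcal T$ is the class of threshold functions that vanish $\nu$-almost surely, and $m=16$.

\begin{theorem}[Features]\label{thm:features}
Let $\rho$ be a known reference product, $\nu$ any distribution on its support, $k\ge1$, and $\tau,\theta\in(0,1/3]$. Put $N=nq/(\tau\theta)$. From samples of $\nu$, one can compute in time $N^{O(k^2m^2\log N)}$ a subspace $V\ni1$ of $L_2(\rho)$ and a set $\cX$ with $\rho(\cX^c)\le\theta$. With high probability, there are functions $H_f:\Omega\to[0,1]$, one for each $f\in\mathcal T$, such that:
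\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $H_f\ge f/2$ everywhere, and $\int_\cX|H_f-f|\,d\nu\le3\tau$;
\item every product of at most $k$ functions $H_f$ is within distance $3^{-k}\theta$ of $V$ in the norm $\|\cdot\|_V$.
\end{enumerate}
\end{theorem}

\section{Applications: Provable Algorithms under Product-Dominated Distributions}

\subsection{Reduction to a Known Product}

Call a labeled distribution on the support of a reference product $\rho$ \emph{$(\rho,A,\eta)$-admissible for $f$} if it has a part of mass at least $1-\eta$ on which $y=f(x)$ and whose $x$-marginal is at most $A\rho$. Here $A\ge1$. We write an intersection as $f=\prod_{j\le k}(1-f_j)$, where $f_j$ indicates that the $j$-th constraint is violated. On $\R^n$ we take $f_j=\one[w_j\cdot x+b_j>0]$. The noise is \emph{one-sided} if $\Pr[y=1,\ f(x)=0]=0$.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $1\le c\le2$. Suppose a learner, given $\rho$ and $A$, attains error $c\eta+\epsilon$ on every distribution that is $(\rho,A,\eta)$-admissible for a function of $k$ threshold functions. Then error $c\eta+O(\epsilon)$ is attainable on every distribution that is $(K,\eta)$-admissible for a function of $k$ halfspaces in $\R^n$. With $N=nkK/\epsilon$, the learner is called with $q,A\le\poly(N)$, and the running time grows by a factor $N^{O(\log N)}$. The same holds when both problems are restricted to intersections with one-sided noise.
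\end{lemma}

\subsection{Learning Intersections of Many Halfspaces}

The algorithm builds features from the positive examples in the one-sided mode. It then covers the negative examples greedily, solving one convex program per step.

\begin{theorem}\label{thm:polytope}
Let $\epsilon\in(0,1/2)$ and $N=nkK/\epsilon$. Let $\cP$ be $(K,\eta)$-admissible for an intersection of $k$ closed halfspaces in $\R^n$, with one-sided noise. There is an algorithm that uses $N^{O(\log N)}$ time and random examples and, with high probability, outputs a hypothesis of error at most $\eta+\epsilon$. In particular, for noiseless labels under a $K$-product-dominated distribution, the error is at most $\epsilon$.
\end{theorem}

\subsection{Learning with Adversarial Noise}

In the two-sided mode, $L_1$ regression on the features gives error $\eta+\gamma$. Conditioning on an event of inverse polynomial probability changes the exponent by only a constant factor. We can therefore boost this additive guarantee to a multiplicative one.

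\begin{theorem}\label{thm:noise}
Let $\gamma,\epsilon\in(0,1/2)$ and $N=nkK/(\gamma\epsilon)$. Let $\cP$ be $(K,\eta)$-admissible for a Boolean function of $k$ halfspaces in $\R^n$. There is an algorithm that uses
\[
N^{O\left(k^4\gamma^{-2}\log^2(k/\gamma)\,\log N\right)}
\]
time and random examples and, with high probability, outputs a hypothesis of error at most $(1+\gamma)\eta+\epsilon$. In particular, for arbitrary labels under a $K$-product-dominated distribution, the error is at most $(1+\gamma)\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the infimum of the errors of functions of $k$ halfspaces.
\end{theorem}

In both theorems the hypothesis is improper, and it can be evaluated within the stated time bound.

\section{Lower Bounds}\label{sec:lower}

Two known statistical query (SQ) lower bounds already apply when $K=1$.

A parity of $\lfloor\log_2n\rfloor$ bits is a CNF formula with at most $n$ clauses, and hence an intersection of at most $n$ halfspaces. There are $n^{\Omega(\log n)}$ such parities, and they are pairwise uncorrelated under the uniform distribution on $\{0,1\}^n$. By~\cite{BFJ}, an SQ learner with error $1/4$ needs $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$. Thus no SQ algorithm achieves the guarantee of Theorem~\ref{thm:polytope} with complexity $N^{o(\log N)}$.

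For $k=1$ and $\epsilon=\gamma$, Theorem~\ref{thm:noise} gives error $\mathrm{OPT}+2\gamma$ under the standard Gaussian. For fixed $\gamma$ and large $n$, this requires SQ complexity $n^{\Omega(1/\gamma^2)}$~\cite{DKPZ}. For one halfspace, our exponent is therefore within logarithmic factors of the SQ lower bound.

\section{Conclusions}

Domination by a few unknown product distributions suffices for learning polytopes and for tolerating adversarial noise almost optimally. No control of tails or of mass near a hyperplane is needed. Unlike the results of~\cite{BZ}, ours take quasi-polynomial time and give no label savings. We leave open whether one halfspace can be learned in this setting in polynomial time for fixed $\gamma$, and whether the results extend to unknown linear images of product-dominated distributions.

\begin{thebibliography}{99}\small
\bibitem{APS} J.~Alman, S.~Patel, and R.~Servedio. Learning functions of halfspaces. arXiv:2603.08700.
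\bibitem{AB} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem{ABL} P.~Awasthi, M.-F.~Balcan, and P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J.~ACM}, 2017.
\bibitem{BBK} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell, and E.~Tang. Learning the closest product state. arXiv:2411.04283.
\bibitem{BZ} M.-F.~Balcan and H.~Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. arXiv:1703.07758.
\bibitem{BKS} B.~Barak, J.~Kelner, and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
\bibitem{Baum} E.~Baum. A polynomial time algorithm that learns two hidden unit nets. \emph{Neural Computation}, 1990.
\bibitem{BOW} E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 2010.
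\bibitem{BFJ} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{CGYZ} S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. arXiv:2408.06967.
\bibitem{DIKM} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
\bibitem{DIM} I.~Diakonikolas, G.~Iakovidis, and M.~Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815.
\bibitem{DKM} I.~Diakonikolas, D.~Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
\bibitem{DKPZ} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
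\bibitem{Gar} J.~Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{GKM} P.~Gopalan, D.~Kane, and R.~Meka. Pseudorandomness via the discrete Fourier transform. \emph{FOCS}, 2015.
\bibitem{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J.~Comput.}, 2008.
\bibitem{KS} A.~Kalai and R.~Servedio. Boosting in the presence of noise. \emph{JCSS}, 2005.
\bibitem{Kane} D.~Kane. The average sensitivity of an intersection of half spaces. \emph{STOC}, 2014.
\bibitem{KLT} A.~Klivans, P.~Long, and A.~Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. \emph{RANDOM}, 2009.
\bibitem{KOS} A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning intersections and thresholds of halfspaces. \emph{JCSS}, 2004.
\bibitem{Lin} B.~Lindsay. The geometry of mixture likelihoods: A general theory. \emph{Ann.~Statist.}, 1983.
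\bibitem{MM} Y.~Mansour and D.~McAllester. Boosting using branching programs. \emph{JCSS}, 2002.
\bibitem{MTT} S.~Muroga, I.~Toda, and S.~Takasu. Theory of majority decision elements. \emph{J.~Franklin Inst.}, 1961.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge, 2014.
\bibitem{Ver} K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. \emph{COLT}, 1990.
\bibitem{Zheng} Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
\bibitem{PSD} Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
\bibitem{Sub} Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
\end{thebibliography}

\appendix
\bigskip
\noindent The standard facts (F1)--(F4) used below are stated in Appendix~\ref{app:facts}.

\section{Proof of Lemma~\ref{lem:examples}}

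For (a), apply each operation to the dominating products. For conditioning, repeat each product $\lceil1/p\rceil$ times.

For (b), both distributions are laws of $e^YW$, where $W$ has independent standard Gaussian or standard exponential coordinates and $Y$ is an independent scalar. Up to an additive constant, $Y$ is $-\frac12\log\Gamma_{a/2}$ or $-\log\Gamma_a$, where $\Gamma_a$ is a gamma variable of shape $a$. We have $\operatorname{Var}\log\Gamma_a=\sum_{j\ge0}(a+j)^{-2}\le a^{-2}+a^{-1}$. So with probability $1-\epsilon/2$, $Y$ lies in an interval of length $O((1+1/a)/\sqrt\epsilon)$. Round $Y$ to a grid of spacing $h\le1$ in this interval. Changing $Y$ by at most $h$ changes the law of each coordinate by $O(h)$ in total variation. Taking $h$ to be a small multiple of $\epsilon/n$ gives a mixture of $\poly(n,1/\epsilon,1/a)$ products within total variation distance $\epsilon$. The minimum of this mixture and the original distribution is the required part. \qed

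\section{Proof of Theorem~\ref{thm:decode}}

Call $\psi$ a \emph{target} if it satisfies the two hypotheses. We first produce a long list of candidates that covers the targets, and then prune it.

\head{Blocks.}
Fix a target $\psi$ and $\phi\in\cL$ with $d(\phi,\psi)^2\le R$. Let $d_i^2$ be the $i$-th term of this distance. Split $[n]$ greedily into intervals, each of which is a singleton or has $\sum d_i^2\le1/2$. Any two consecutive intervals have total more than $1/2$, so there are $B\le4R+1$ blocks. The algorithm tries every $\phi\in\cL$ and all $n^{O(R)}$ partitions into at most this many intervals. Write $\cH_b,\phi_b,\psi_b$ for the tensor products over block $b$. Every block that is not a singleton satisfies
\begin{equation}\label{eq:light}
|\ip{\psi_b}{\phi_b}|=\prod_{i\in b}(1-d_i^2/2)\ge3/4.
\end{equation}

\head{Random contraction.}
Draw independent standard complex Gaussian vectors $g_b\in\cH_b$. For each $b$, contract $T$ with all $g_{b'}$, $b'\ne b$, to obtain a vector in $\cH_b$. Only the projection of $g_{b'}$ onto the span of the block factors appearing in $T$ matters, so this takes polynomial time.

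For the analysis, write $g_b=t_b\psi_b+g_b^\perp$ with $g_b^\perp\perp\psi_b$. With probability $(e^{-4}-e^{-9})^B$, all $|t_b|$ lie in $[2,3]$. Condition on such values and put $h_b=g_b/t_b$. Up to a nonzero scalar, the computed vector is the contraction $v_b$ of $T$ with the $h_{b'}$, $b'\ne b$.

Decompose $T=\sum_{J\subseteq[B]}T_J$ orthogonally, where $T_J$ lies in $\psi_b^\perp$ in the blocks $b\in J$ and in the span of $\psi_b$ in the other blocks. Put $X_J=\ip{T_J}{\otimes_bh_b}$ and $X=\sum_JX_J$. The random variables $X_J$ are orthogonal, and
\[
m_J:=\E|X_J|^2=\|T_J\|^2\prod_{b\in J}|t_b|^{-2}.
\]
Thus $\Sigma:=\E|X|^2=\sum_Jm_J\ge m_\emptyset\ge e^{-2L}$, while $\sum_J4^{|J|}m_J\le1$. Jensen's inequality for the weights $m_J/\Sigma$ gives $\sum_J|J|m_J\le2L\Sigma$.

The coefficient of $\psi_b$ in $v_b$ is $X-\sum_{J\ni b}X_J$. The component of $v_b$ orthogonal to $\psi_b$ has expected squared norm $|t_b|^2\sum_{J\ni b}m_J$. Hence $Y=\sum_b\|v_b-X\psi_b\|^2$ satisfies
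\[
\E Y\le10\sum_J|J|m_J\le20L\Sigma.
\]
Let $\mathcal E$ be the event $Y<40L|X|^2$. Since $X$ is a Gaussian polynomial of degree at most $B$, Cauchy--Schwarz and (F2) give
\[
\Sigma/2\le\E\bigl[|X|^2-Y/(40L)\bigr]\le\E\bigl[|X|^2\one_{\mathcal E}\bigr]\le3^B\Sigma\sqrt{\Pr[\mathcal E]}.
\]
So $\Pr[\mathcal E]\ge9^{-B}/4$. On $\mathcal E$, put $u_b=v_b/X$ and $e_b=\|u_b-\psi_b\|$. Then $\sum_be_b^2\le40L$.

\head{Rounding.}
Guess the set of blocks with $e_b>1/4$; the guess is right with probability $2^{-B}$. On these blocks keep $\phi'_i=\phi_i$. Each contributes at most $2\le32e_b^2$ to $d(\phi',\psi)^2$.

For $i$ in any other block $b$, let $\phi_i'$ be the normalized contraction of $u_b$ with the $\phi_{i'}$, $i'\in b\setminus\{i\}$. Up to a unit scalar, this can be computed from any nonzero multiple of $u_b$. A singleton block contributes at most $4e_b^2$. For a larger block, write the contraction of $u\in\cH_b$ as $\beta(u)\phi_i+a_i(u)$, where $\beta(u)=\ip u{\phi_b}$ and $a_i(u)\perp\phi_i$. Bessel's inequality gives $\sum_i\|a_i(u)\|^2\le\|u\|^2$. By~\eqref{eq:light}, $|\beta(\psi_b)|\ge3/4$ and $|\beta(u_b)|\ge1/2$. Therefore
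\[
\Bigl(\sum_{i\in b}\Bigl\|\frac{a_i(u_b)}{\beta(u_b)}-\frac{a_i(\psi_b)}{\beta(\psi_b)}\Bigr\|^2\Bigr)^{1/2}\le2e_b+\tfrac83e_b\le5e_b.
\]
The vector $\phi_i+a_i(\psi_b)/\beta(\psi_b)$ is a multiple of $\psi_i$, and normalization is $1$-Lipschitz on vectors of norm at least one. So the block contributes at most $25e_b^2$. In total, $d(\phi',\psi)^2\le1280L$ with probability $e^{-O(R)}$.

By a volume bound in each factor, the set of targets contains a $1$-net of itself of size $e^{O(nq\log n)}$. Repeat the experiment $e^{O(R)}\poly(nq)$ times for each $\phi$ and each partition. With high probability it succeeds for every point of the net. Every target is then within squared distance $r=1400L$ of a candidate.

\head{Pruning.}
For a product state $\phi$, let $A_\phi=\otimes_i\frac12(I+P_i)$, where $P_i$ projects onto $\phi_i$. This is a product operator, so $\|A_\phi T\|$ can be computed in polynomial time. If $\psi$ is a target and $d(\phi,\psi)^2\le r$, then
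\[
\|A_\phi^{-1}\psi\|^2=\prod_i\bigl(1+3(1-|\ip{\phi_i}{\psi_i}|^2)\bigr)\le e^{3r}.
\]
Since $\ip T\psi=\ip{A_\phi T}{A_\phi^{-1}\psi}$, we get $\|A_\phi T\|\ge\alpha:=e^{-L-3r/2}$. Discard the candidates that fail this inequality. Among the rest, let $\cL'$ be a maximal set with pairwise squared distances at least $r'=8\log(2/\alpha^2)$. Every target is within $\sqrt r+\sqrt{r'}=O(\sqrt L)$ of $\cL'$.

It remains to bound $|\cL'|$. The triangle inequality gives $\|\frac14(I+P_i)(I+P_i')\|\le\frac14(3+|\ip{\phi_i}{\phi_i'}|)$, so $\|A_\phi A_{\phi'}\|\le e^{-d(\phi,\phi')^2/8}$. For $\phi\in\cL'$, put $z_\phi=A_\phi^2T/\|A_\phi T\|$. Then $\|z_\phi\|\le1$, $\ip T{z_\phi}\ge\alpha$, and $|\ip{z_\phi}{z_{\phi'}}|\le\alpha^2/2$ for $\phi\ne\phi'$. Hence
\[
|\cL'|^2\alpha^2\le\Bigl\|\sum_{\phi\in\cL'}z_\phi\Bigr\|^2\le|\cL'|+|\cL'|^2\alpha^2/2,
\]
and $|\cL'|\le2/\alpha^2=e^{O(L)}$. \qed

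\section{Proofs of Lemmas~\ref{lem:density}, \ref{lem:filter}, and~\ref{lem:approx}}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Start with $p=p_0$. Maximize $\E_Z[p'/p]$ over $p'\in\cF$, by enumeration or by an eigenvector computation. If the maximum exceeds $2$, replace $p$ by $(1-t)p+tp'$, where $t=1/(8|Z|^2)$, and repeat. The function $r=\min(p'/p,2|Z|)$ has $\E_Zr\ge2$, because a single truncated point already contributes $2$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the step increases $\E_Z\log p$ by at least
\[
\E_Z\log(1+t(r-1))\ge t-4t^2|Z|^2=t/2.
\]
This quantity starts at no less than $-n\log(nq)$ and is never positive. So there are at most $16|Z|^2n\log(nq)$ steps. The weight of $p_0$ stays positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Apply Lemma~\ref{lem:density} with $\omega=p_0=\rho$, and let $\cX=\{p\le\rho/\theta\}$. Markov's inequality gives $\rho(\cX^c)\le\theta$. For $F\in V$,
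\[
\int|F|^2d\kappa\le\theta^{-1}\E_Z[|F|^2\rho/p]\le(2/\theta)\|F\|_{L_2(\rho)}^2.
\]
So $\theta\kappa/2$ is one of the measures in the definition of $\|\cdot\|_V$. The claim follows from Cauchy--Schwarz and $|\kappa|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
(a) Put $a_i=\rho_i^{1/4}$, $b_i=\mu_i^{1/4}-\rho_i^{1/4}$, and $h_i=\|\sqrt{\mu_i}-\sqrt{\rho_i}\|_2^2$, so that $\sum_ih_i\le R$. Pointwise, $a_i^2b_i^2+b_i^4\le2(\sqrt{\mu_i}-\sqrt{\rho_i})^2$. Hence for $|z|\le3$,
\[
\|a_i+zb_i\|_4^4=1+4\,\mathrm{Re}(z)\sum_{x_i}a_i^3b_i+O(h_i).
\]
At $z=1$ the left side equals $1$, so $\sum_{x_i}a_i^3b_i=O(h_i)$. The polynomial $G(z)=\otimes_i(a_i+zb_i)=\sum_jz^jG_j$ therefore has $\|G(z)\|_4\le e^{O(R)}$ for $|z|\le3$. Cauchy's estimate gives $\|G_j\|_4\le3^{-j}e^{O(R)}$. Let $G'=\sum_{j\le D/2}G_j$ and $F=(G')^2$. Then $F\ge0$ and $F\in V_D(\sqrt\rho)$. Since $G(1)^2=\sqrt\mu$,
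\[
\|F-\sqrt\mu\|_2\le\|G'-G(1)\|_4\,\|G'+G(1)\|_4\le e^{O(R)}3^{-D/2}.
\]

(b) Write $\chi_i=z_i\phi_ie^{\ii u_i}$, where the unit scalar $z_i$ attains the minimum in $d$ and $u_i:\Omega_i\to[-\pi,\pi]$. Then $\sum_i\E_\rho u_i^2\le\pi^2R/4$. Put $U=\sum_i(u_i-\E_\rho u_i)$, so that $\chi=z\phi e^{\ii U}$ for a unit scalar $z$. The summands of $U$ are independent, centered, and bounded by $2\pi$. The inequality $e^v\le1+v+O(v^2)$ for bounded $v$ gives $\E_\rho e^{2e|U|}\le e^{O(R)}$. Set
\[
F=z\phi\sum_{j<D}\frac{(\ii U)^j}{j!},\qquad Q=\phi\,\frac{U^D}{D!}.
\]
Both lie in $V_D(\phi)$. Taylor's theorem gives $|\chi-F|\le|Q|\le e^{-D}e^{e|U|}$ pointwise. Hence $\|\chi-F\|_V\le\|Q\|_V=\|Q\|_{L_2(\rho)}\le e^{O(R)-D}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}

We may assume $|\nu\wedge\mu|\ge\tau$, since otherwise the exceptional set can be all of $\Omega$. Define $L$ by $e^{-L}=\tau^{3/2}/50$. Let $R=C_0L+2$, and choose an even $D=O(L)$ with $e^{C_1R-D/2}\le e^{-L}$.

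\head{Covering the square root.}
For $t=1,\dots,n$, we build a list of product distributions on the first $t$ coordinates. It will contain one whose square root is within squared distance $C_0L$ of the square root of the marginal of $\mu$. In this step, $\mu$ and $\nu$ denote the marginals on these coordinates. They still satisfy $|\nu\wedge\mu|\ge\tau$.

Append a uniform coordinate to each member of the previous list, and add the uniform distribution. Let $\cL$ be the list of square roots. Then $d(\sqrt\mu,\cL)^2\le R$, including when $t=1$. Put $V=V_D(\cL)\subseteq\ell_2$. Draw a fresh sample $Z$, and obtain $p$ from Lemma~\ref{lem:density} with the counting measure. Define $T\in V$ by
\[
\ip FT=\E_Z\bigl[F/\sqrt{2p}\bigr]\qquad(F\in V).
\]
Cauchy--Schwarz gives $\|T\|\le1$.

By Lemma~\ref{lem:approx}(a), some nonnegative $F\in V$, chosen independently of $Z$, has $\|F-\sqrt\mu\|_2\le e^{-L}$. Let $E=\{F\ge\sqrt\mu/2\}\cap\{p\le4\mu/\tau\}$. Then $\mu(E^c)\le4e^{-2L}+\tau/4\le\tau/2$, and so $\nu(E)\ge\tau/2$. By (F1), at least a $\tau/4$ fraction of $Z$ lies in $E$. On $E$ we have $F/\sqrt p\ge\sqrt\tau/4$, and the other sample points contribute nonnegatively to $\ip FT$. Therefore
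\[
|\ip{\sqrt\mu}T|\ge\frac{\tau^{3/2}}{16\sqrt2}-e^{-L}\ge e^{-L}.
\]
Apply Theorem~\ref{thm:decode}, and replace each factor of each output by its entrywise absolute value. This does not increase the distance to $\sqrt\mu$. The squares of these vectors form the next list.

\head{From distance to domination.}
After step $n$, mix each factor of each list member with the uniform distribution, giving the latter weight $1/n$. This changes distances by at most $\sqrt2$. The list now contains a reference product $\rho$ of full support with $\sum_ih_i\le r=O(L)$, where $h_i=\|\sqrt{\mu_i}-\sqrt{\rho_i}\|_2^2$.

Let $B_i=\{\mu_i>4\rho_i\}\subseteq\Omega_i$. On $B_i$, both $\mu_i/4$ and $\rho_i$ are at most $(\sqrt{\mu_i}-\sqrt{\rho_i})^2$. In particular, $\mu_i(B_i)\le4h_i$. Put $\rho_i'=\rho_i+\mu_i\one_{B_i}$ and $\rho'=\otimes_i\rho_i'$. Both on and off $B_i$, we have $(\mu_i-\rho_i')^2/\rho_i'\le9(\sqrt{\mu_i}-\sqrt{\rho_i})^2$. Thus
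\[
\sum_{x_i}\frac{\mu_i^2}{\rho_i'}=2-|\rho_i'|+\sum_{x_i}\frac{(\mu_i-\rho_i')^2}{\rho_i'}\le1+9h_i.
\]
So $\E_\mu[\mu/\rho']\le e^{9r}$, and $\mu\le e^{9r}\rho'/\tau$ outside a set of $\mu$-mass $\tau$. Also, $b(x)=|\{i:x_i\in B_i\}|$ satisfies $\E_\mu e^{b(x)}\le e^{7r}$. Hence $b(x)\le D':=7r+\log(1/\tau)$ outside another set of $\mu$-mass $\tau$.

Let $\cF$ consist of the uniform distribution and all products obtained from a list member by replacing at most $D'$ factors with point masses. It has $(nq)^{O(L)}$ members, all reference products. Expand $\rho'=\otimes_i(\rho_i+\sum_{a\in B_i}\mu_i(a)\delta_a)$. The coefficients sum to at most $e^{4r}$, and terms with more than $b(x)$ point masses vanish at $x$. So some mixture $\tilde\rho$ of members of $\cF$ satisfies $\rho'(x)\le e^{4r}\tilde\rho(x)$ whenever $b(x)\le D'$.

Finally, obtain $\bar\rho$ by applying Lemma~\ref{lem:density} to $\cF$ and a fresh sample $Z$. Then $\E_Z[\tilde\rho/\bar\rho]\le2$. By Markov's inequality and (F1), $\nu(\tilde\rho>2\bar\rho/\tau)\le2\tau$. Outside the three exceptional sets, $\mu\le2e^{13r}\tau^{-2}\bar\rho\le\tau^{-C_2}\bar\rho$. \qed

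\section{Proof of Lemma~\ref{lem:spectrum}}

Write $|G|$ for Lebesgue measure. We first show that $|G|\ge\alpha\lambda$, with $\alpha=\tau/(10\ell)$ in case (a) and $\alpha=1$ in case (b). Note that $\tau\ge e^{-\ell}$.

(a) Some interval $[u_0-1/\lambda,u_0+1/\lambda]$ has mass at least $\tau/(6\ell)$. The Fej\'er kernel gives
\[
\frac{0.9\,\tau}{6\ell}\le\int\Bigl(\frac{\sin(\lambda(u-u_0)/2)}{\lambda(u-u_0)/2}\Bigr)^2d\kappa(u)
=\frac1\lambda\int_{-\lambda}^\lambda\Bigl(1-\frac{|\xi|}\lambda\Bigr)e^{-\ii\xi u_0}\hat\kappa(\xi)\,d\xi
\le e^{-49\ell}+\frac{|G|}\lambda.
\]
Since $e^{-49\ell}\le\tau/(20\ell)$, the bound follows.

(b) The entire function $\Phi(z)=\int e^{zu}d\kappa(u)$ has modulus at most $1$ for $\mathrm{Re}\,z\ge0$, and $\Phi(\lambda)\ge\tau e^{-6\ell}\ge e^{-7\ell}$. The Poisson kernel in (F3) is at least $1/(2\pi\lambda)$ on $(-\lambda,\lambda)$. If $|G|<\lambda$, then (F3) gives $\log\Phi(\lambda)\le-49\ell/(2\pi)<-7\ell$, a contradiction.

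In both cases $G$ is open, symmetric, and nonempty. It contains $0$ because $\hat\kappa(0)\ge|\hat\kappa(\xi)|$. Given $\xi\in[0,2\lambda]$, take a shortest sequence $0=z_0,\dots,z_j=\xi$ in $[0,2\lambda]$ whose consecutive differences lie in $G+G$. One exists because $G$ contains a neighborhood of $0$. The sets $z_0+G,z_2+G,z_4+G,\dots$ are disjoint, since an intersection would give a shorter sequence. They lie in $(-\lambda,3\lambda)$, so there are at most $4/\alpha$ of them, and $j\le8/\alpha$. Thus $\xi$ is a sum of at most $16/\alpha$ elements of $G$. Negative $\xi$ follow by symmetry. \qed

\section{Proof of Theorem~\ref{thm:features}}

A threshold function is a linear threshold function of the at most $nq$ indicators $\one[x_i=a]$. By (F4), it equals $\one[S>0]$ for some $S=\sum_iW_i(x_i)$ with
\[
|S|\ge1\ \text{everywhere},\qquad\sum_i\|W_i\|_\infty\le M:=2^{O(nq\log(nq))}.
\]
To ensure the first property, replace an integer form $S$ by $2S-1$. Write $\chi_\xi=e^{\ii\xi S}$, which is a phase.

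\head{Parameters.}
Let $\ell=\lceil\log(1/\tau)\rceil$, $\lambda_t=2^t/M$, $t_1=\lceil\log_2(6\ell M)\rceil$, and $\theta'=\theta/(t_1+1)$. Note that $t_1\le\poly(N)$. Choose $L=\Theta(\log N)$ with $3e^{-L}\le e^{-49\ell}\sqrt{\theta'/2}$. Put $R=4m^2C_0L$, and choose an even $D=O(R)$ with $e^{C_1R-D/2}\le e^{-L}$.

\head{Algorithm.}
Start with $\cL_0=\{1\}$. For $t=0,\dots,t_1$, do the following.
\begin{enumerate}[itemsep=0pt]
\item Put $V^t=V_D(\cL_t)$. Draw a fresh sample from $\nu$, and apply Lemma~\ref{lem:filter} with $V^t$ and $\theta'$ to get $\cX_t$ and $\kappa_t$.
\item Define $T_t\in V^t$ by $\ip F{T_t}=\sqrt{\theta'/2}\int F\,d\kappa_t$ for $F\in V^t$. By Lemma~\ref{lem:filter}, $\|T_t\|\le1$.
\item Apply Theorem~\ref{thm:decode} to $(L,R,\cL_t,T_t)$. Turn each output into a phase by replacing each value $z$ of each factor with $z/|z|$, or with $1$ if $z=0$.
\item Let $\cL_{t+1}$ consist of all pointwise products of at most $m$ of these phases, allowing repetitions and including $1$.
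\end{enumerate}
Let $\cL^*$ consist of all products of at most $k$ members of $\bigcup_t\cL_t$. Return $\cX=\bigcap_t\cX_t$ and $V=V_{D^*}(\cL^*)$, for a sufficiently large even $D^*=O(k^2R)$. Each $\cL_t$ has size $e^{O(mL)}$, so the time bound follows. Clearly $\rho(\cX^c)\le\theta$.

\head{Doubling.}
Assume that every call to Theorem~\ref{thm:decode} succeeds. Fix $f=\one[S>0]\in\mathcal T$. Let $t^*$ be the first round with
\[
\kappa_{t^*}(|S|<6\ell/\lambda_{t^*})<\tau.
\]
It exists because this event is empty in round $t_1$. We claim that for all $t\le t^*$,
\begin{equation}\label{eq:inv}
d(\chi_\xi,\cL_t)^2\le R\qquad\text{whenever }|\xi|\le\lambda_t.
\end{equation}
For $t=0$, we have $d(\chi_\xi,1)^2\le\xi^2\sum_i\|W_i\|_\infty^2\le1$.

Suppose~\eqref{eq:inv} holds for some $t<t^*$. Apply Lemma~\ref{lem:spectrum} to the image of $\kappa_t$ under $S$, with $\lambda=\lambda_t$. In the one-sided mode this image is supported on the negative half-line. For $\xi\in G$, Lemma~\ref{lem:approx}(b) gives $F\in V^t$ with $\|\chi_\xi-F\|_{V^t}\le e^{-L}$. Replacing $\chi_\xi$ by $F$ changes each of $\ip{\chi_\xi}{T_t}$ and $\sqrt{\theta'/2}\int\chi_\xi\,d\kappa_t$ by at most $e^{-L}$. Hence
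\[
|\ip{\chi_\xi}{T_t}|\ge e^{-49\ell}\sqrt{\theta'/2}-2e^{-L}\ge e^{-L}.
\]
So some decoded state is within distance $\sqrt{C_0L}$ of $\chi_\xi$. Turning it into a phase at most doubles this distance, because $|z/|z|-u|\le2|z-u|$ when $|u|=1$. For phases, $d(\phi\phi',\chi\chi')\le d(\phi,\chi)+d(\phi',\chi')$. Every $\xi$ with $|\xi|\le\lambda_{t+1}$ is a sum of at most $m$ elements of $G$. Thus $d(\chi_\xi,\cL_{t+1})\le2m\sqrt{C_0L}=\sqrt R$, which proves~\eqref{eq:inv}.

\head{Smoothing.}
Let $Y$ have density proportional to $\bigl(\sin(y/2\ell)/(y/2\ell)\bigr)^{2\ell}$. It is symmetric, and its characteristic function $\varphi$ is supported on $[-1,1]$. The normalizing integral is at least $1$. Since $\ell\ge2$,
\[
\Pr[Y\ge6\ell]\le\int_{6\ell}^\infty(2\ell/y)^{2\ell}dy\le6\cdot9^{-\ell}\le e^{-\ell}\le\tau.
\]
With $\lambda=\lambda_{t^*}$, define $H_f(x)=\Pr[Y\le\lambda S(x)]$. Then $H_f\ge f/2$, and $|H_f-f|\le\tau$ wherever $|S|\ge6\ell/\lambda$. By (F1), applied uniformly over all forms $S$, all band widths, and all possible filters, $\nu(\cX_{t^*}\cap\{|S|<6\ell/\lambda\})\le2\tau$. This proves (a).

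For (b), Fourier inversion gives
\[
H_f=\frac12+\frac1\pi\int_0^\lambda\varphi(\xi/\lambda)\,\frac{\sin(\xi S)}\xi\,d\xi.
\]
Let $\zeta=3^{-k}\theta/(4k)$. Removing the range $\xi<\zeta/M$ changes $H_f$ by at most $\zeta$ pointwise. What remains is an integral of the $\chi_\xi$, $|\xi|\le\lambda$, against a complex measure of total variation at most $\Xi=1+\log(\lambda_{t_1}M/\zeta)\le\poly(N,k)$.

A product of at most $k$ functions $H_f$ is therefore uniformly within $2k\zeta$ of an integral of phases against a measure of total variation at most $\Xi^k$. By~\eqref{eq:inv}, each of these phases is within distance $k\sqrt R$ of $\cL^*$. By Lemma~\ref{lem:approx}(b) and the triangle inequality, the $\|\cdot\|_V$-distance from the product to $V$ is at most
\[
2k\zeta+\Xi^ke^{C_1k^2R-D^*/2}\le3^{-k}\theta.
\]
This proves (b). \qed

\section{Proof of Lemma~\ref{lem:reduction}}

Let $\nu$ be the $x$-marginal of $\cP$, and let $\nu^\circ\le\sum_j\mu_j$ be that of the clean part.

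\head{Discretization.}
Let $\sigma=\epsilon/(nkK)$. In each coordinate, take $O(\sigma^{-2})$ equally spaced empirical quantiles as cut points. The cells are the cut points themselves and the open intervals that remain. By (F1), every open cell has marginal $\nu$-mass at most $\sigma^2$. The cells form the alphabet $\Omega_i$.

Consider $f=\one[w\cdot x+b>0]$. On a bounded cell, let $W_i$ be the infimum of $w_ix_i$. On an unbounded cell, let $W_i$ be so negative that $b+\sum_{i'}W_{i'}<0$ regardless of the other cells. Then $f'=\one[b+\sum_iW_i>0]$ is a threshold function on $\Omega$, and $f'\le f$ everywhere.

Call an open cell of coordinate $i$ \emph{heavy} if some $\mu_j$ gives it marginal mass above $\sigma$. There are at most $K/\sigma$ heavy cells per coordinate. So the points with a coordinate in a heavy or unbounded cell have $\nu$-mass at most $3nK\sigma$. For any other point with $f\ne f'$, replace the terms $w_ix_i$ by $W_i$ one at a time. At some step $i$ the sum becomes nonpositive. This means $W_i\le t<w_ix_i$, where $t$ depends only on the other coordinates. For a given $t$, at most one bounded cell allows this, and that cell is open. By independence, these points have $\mu_j$-mass at most $n\sigma$ for each $j$. Thus $\nu^\circ(f\ne f')\le4nK\sigma$.

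Apply this to all $k$ halfspaces and remove the disagreements from the clean part. This increases $\eta$ by at most $4\epsilon$. Since $f'\le f$, one-sided noise for an intersection remains one-sided. From now on, all measures are pushed forward to $\Omega$.

\head{Splitting.}
Apply Theorem~\ref{thm:cover} to $\nu$ with $\tau=\epsilon/(3K)$, obtaining $\bar\rho=\sum_{l\le M_0}c_l\rho^{(l)}$. Write $\nu^\circ=\sum_j\nu_j$, where $\nu_j=\nu^\circ\mu_j/\sum_{j'}\mu_{j'}\le\nu\wedge\mu_j$. Remove from each $\nu_j$ the exceptional set for $\mu_j$. This costs mass $O(\epsilon)$, and the remaining clean marginal is at most $A_0\bar\rho$, where $A_0=K\tau^{-C_2}$.

Send an example at $x$ to piece $l$ with probability $\omega_l(x)=c_l\rho^{(l)}(x)/\bar\rho(x)$. Piece $l$ lies in the support of $\rho^{(l)}$, and its clean marginal is at most $A_0c_l\rho^{(l)}$. Let $m_l$ be its mass. The pieces with $m_l<\epsilon(c_l+1/M_0)$ have total mass at most $2\epsilon$. Every other piece can be sampled with overhead $O(M_0/\epsilon)$. After normalization it is $(\rho^{(l)},A_0/\epsilon,\eta_l)$-admissible, where $\sum_lm_l\eta_l\le\eta+O(\epsilon)$.

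Run the given learner on each piece that receives enough examples to obtain $h_l$, and set $h_l=0$ on the others. Then $h=\sum_l\omega_lh_l$ satisfies $\E|h-y|\le c\eta+O(\epsilon)$. This expectation is the average error of $\one[h>t]$ over $t\in(0,1)$. Choose the best $t$ on a fresh sample. \qed

\section{Proof of Theorem~\ref{thm:polytope}}

By Lemma~\ref{lem:reduction}, and after rescaling $\epsilon$, it suffices to attain error $\eta+O(\epsilon)$ on a $(\rho,A,\eta)$-admissible distribution for $f=\prod_j(1-f_j)$ with one-sided noise. Estimate the probability of a positive label to within $\epsilon$. If the estimate is below $2\epsilon$, output the constant $0$. Otherwise, positive examples can be sampled with overhead $O(1/\epsilon)$. Set
\[
a=\frac\epsilon{8k},\qquad\Theta=\frac1{a^2\epsilon},\qquad\tau=\frac a{6\Theta},\qquad\theta=\frac{\tau^2}{2A}.
\]
Apply Theorem~\ref{thm:features} to the distribution of the positive examples, in the one-sided mode and with its parameter $k$ equal to $1$. This gives $V$ and $\cX$. Each $f_j$ vanishes on the positive examples, so $H_j=H_{f_j}$ is defined.

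Draw a fresh labeled sample $Z$. Apply Lemma~\ref{lem:filter} to all of its instances, with $V$ and $\theta$, to get $\cX'$. Let $\kappa$ be the empirical measure of $Z$ restricted to $\cX\cap\cX'$. For each $j$, there is $F_j\in V$ with $\|F_j-H_j\|_V\le\theta$. With high probability,
\[
\|F_j\|_{L_2(\rho)}\le2,\qquad\int|F_j-H_j|\,d\kappa\le\sqrt{2\theta}\le\tau,\qquad\int_{y=1}H_j\,d\kappa\le4\tau.
\]

Let $U$ initially be the set of negative examples in $Z$. Maximize the concave function
\[
\Gamma(F)=\int_U\min(\mathrm{Re}\,F,\tfrac12)\,d\kappa-\Theta\int_{y=1}|F|\,d\kappa
\]
over $F\in V$ with $\|F\|_{L_2(\rho)}\le2$, to additive accuracy $a$. The objective is $O(\Theta/\sqrt\theta)$-Lipschitz, so projected subgradient ascent does this in polynomial time. If the value found is below $2a$, stop. Otherwise, declare the set $C=\{|F|>a\}$ negative, remove it from $U$, and repeat. The hypothesis is $1$ outside the declared sets.

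Whenever we continue, $2a\le\Gamma(F)\le a+\frac12\kappa(U\cap C)$. So $\kappa(U\cap C)\ge2a$, and at most $1/(2a)$ sets are declared. Also, $\Gamma(F)\ge0$ implies $\int_{y=1}|F|\,d\kappa\le1/(2\Theta)$. Hence the positive examples in $C$ have $\kappa$-mass at most $1/(2a\Theta)$. Over all declared sets, this sums to at most $\epsilon$.

If $\kappa(U\cap\{f_j=1\})\ge\epsilon/k=8a$ for some $j$, then $H_j\ge f_j/2$ gives $\Gamma(F_j)\ge4a-\tau-5\Theta\tau\ge3a$, and the procedure continues. So at termination, the examples in $U$ that violate some constraint have $\kappa$-mass at most $\epsilon$.

Every other mistake on $Z$ is either outside $\cX\cap\cX'$ or a negative example with $f(x)=1$. This event has probability at most $\eta+2A\theta$, because the clean part contributes at most $A\rho((\cX\cap\cX')^c)$ to it. Applying (F1) to this event and to the hypothesis, the error is at most $\eta+O(\epsilon)$.

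The numbers $q,A,1/\tau,1/\theta$ are polynomial in $N=nkK/\epsilon$, and $m=16$. The total time is therefore $N^{O(\log N)}$. \qed

\section{Proof of Theorem~\ref{thm:noise}}

By Lemma~\ref{lem:reduction}, we may work with a $(\rho,A,\eta)$-admissible distribution for $f=g(f_1,\dots,f_k)$. We first prove an additive guarantee.

\begin{lemma}\label{lem:weak}
Given $\rho$, $A$, and $\gamma\in(0,1/2)$, error $\eta+\gamma$ is attainable with high probability in time $N_0^{O(k^4\gamma^{-2}\log^2(k/\gamma)\log N_0)}$, where $N_0=nqkA/\gamma$.
\end{lemma}

\begin{proof}
Let $\tau$ be a small constant multiple of $\gamma/k$, and let $\theta=\tau^2/(2A)$. Apply Theorem~\ref{thm:features} to the $x$-marginal $\nu$ in the two-sided mode, obtaining $V$ and $\cX$. Let $H$ be the multilinear extension of $g$, evaluated at $H_{f_1},\dots,H_{f_k}$. Then $0\le H\le1$ and $|H-f|\le\sum_j|H_{f_j}-f_j|$, so $\int_\cX|H-f|\,d\nu\le3k\tau$. The monomial coefficients of the extension have absolute sum at most $3^k$. Hence some $F^*\in V$ has $\|F^*-H\|_V\le\theta$.

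Draw a fresh labeled sample, filter it with $V$ and $\theta$ to get $\cX'$, and let $\kappa$ be its empirical measure restricted to $\cX\cap\cX'$. Minimize $\int|F-y|\,d\kappa$ over $F\in V$ with $\|F\|_{L_2(\rho)}\le2$, to accuracy $\tau$. By comparison with $F^*$, the value is at most $\int|H-y|\,d\kappa+2\tau$. Output $\one[\mathrm{Re}\,F>t]$ for the empirically best $t$.

For uniform $t\in(0,1)$, the probability of a mistake on $(x,y)$ is at most $|F(x)-y|$. So the empirical error is at most $2\tau$ plus the empirical mean of the loss that equals $|H-y|$ on $\cX\cap\cX'$ and $1$ elsewhere. The clean part contributes at most $3k\tau+2A\theta$ to the true mean of this loss, and the rest contributes at most $\eta$. By (F1), the error is $\eta+O(k\tau)\le\eta+\gamma$. The time bound follows from $m=O((k/\gamma)\log(k/\gamma))$.
\end{proof}

We now boost. Assume $\gamma\le1/16$, and put $w=1/(\gamma\epsilon)+2$. We maintain a partition of $\Omega$ into at most $w$ cells, starting with one cell. For a cell $v$, let $a_v$ and $b_v$ be the masses of its positive and negative examples. Put $m_v=a_v+b_v$ and $e_v=\min(a_v,b_v)$, and let $\eta_v$ be the mass in $v$ outside the clean part. The best labeling of the cells has error $\sum_ve_v$. Call the partition \emph{good} if
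\[
\sum_ve_v\le\frac\eta{1-4\gamma}+2\epsilon.
\]
We use the potential $\Psi=\E(y-\E[y\mid\text{cell}])^2\in[0,1/4]$. Each round splits cells and then merges them.

\head{Splitting.}
The \emph{balanced distribution} of a cell picks a uniformly random label and then draws an example from the cell with that label. If $e_v\ge\epsilon/w$, it can be sampled with overhead $O(w/\epsilon)$, and it is $(\rho,Aw/\epsilon,\eta_v/(2e_v))$-admissible. Run Lemma~\ref{lem:weak} on the balanced distribution of every cell that receives enough examples, and split the cell according to the resulting hypothesis $h_v$. No split increases $\Psi$.

Let $\mathcal B$ be the set of cells with $e_v\ge\epsilon/w$ and $\eta_v\le(1-4\gamma)e_v$. If the partition is not good, then $\sum_{v\in\mathcal B}e_v\ge\epsilon$. For $v\in\mathcal B$, the balanced error of $h_v$ is at most $1/2-\gamma$. Conditionally on the cell, this gives
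\[
\operatorname{Cov}(y,h_v)=\frac{a_vb_v}{m_v^2}\bigl(\E[h_v\mid y=1]-\E[h_v\mid y=0]\bigr)\ge\frac{\gamma e_v}{m_v}.
\]
Splitting $v$ lowers $\Psi$ by at least $m_v\operatorname{Cov}(y,h_v)^2/\operatorname{Var}(h_v)\ge4\gamma^2e_v^2/m_v$. By Cauchy--Schwarz, the total decrease is at least $4\gamma^2\epsilon^2$.

\head{Merging.}
From a fresh sample, estimate the function $\E[y\mid\text{cell}]$ on the refined partition to $L_2$ accuracy $\gamma\epsilon/2$. Round the estimates to the nearest multiple of $\gamma\epsilon$, and merge cells with equal values. At most $w$ cells remain. The rounded estimate is constant on each of them and is within $\gamma\epsilon$ of $\E[y\mid\text{cell}]$ in $L_2$. So merging raises $\Psi$ by at most $\gamma^2\epsilon^2$.

\medskip
A round that starts from a partition that is not good thus lowers $\Psi$ by at least $3\gamma^2\epsilon^2$. Among the first $\lceil(\gamma\epsilon)^{-2}\rceil$ partitions, one is therefore good. On a fresh sample, choose the best partition and the best labeling of its cells. The error is at most $\eta/(1-4\gamma)+3\epsilon\le(1+8\gamma)\eta+3\epsilon$.

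We have made $\poly(1/(\gamma\epsilon))$ calls to Lemma~\ref{lem:weak}, each with $N_0\le\poly(N)$. Rescaling $\gamma$ and $\epsilon$ proves the theorem. \qed

\section{A Collection of Standard Results}\label{app:facts}

\begin{description}[leftmargin=0pt]
\item[(F1) Uniform convergence~\cite{AB}.] Fix a real vector space of functions of dimension $p$. Consider the events formed by a fixed Boolean combination of $j$ sets $\{g>0\}$, with each $g$ ranging over that space. A sample of size $\poly(p,j,1/\tau)\log(1/\delta)$ estimates all of their probabilities to within $\tau$, with probability $1-\delta$. The same holds for the integrals of a fixed $[0,1]$-valued function over these events. In each of our applications the space is fixed before the sample is drawn. The functions $|F|^2$, $F\in V$, span a real space of dimension at most $(\dim V)^2$.

\item[(F2) Hypercontractivity~\cite{OD}.] A polynomial $X$ of degree at most $B$ in independent Gaussian variables satisfies $\E|X|^4\le9^B(\E|X|^2)^2$. The complex-valued case follows from the real case, applied to the real and imaginary parts.

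\item[(F3) Jensen's inequality in a half-plane~\cite{Gar}.] If $\Phi$ is bounded and analytic on $\{\mathrm{Re}\,z>0\}$ and continuous up to the imaginary axis, then for $\lambda>0$,
\[
\log|\Phi(\lambda)|\le\int_\R\log|\Phi(\ii\xi)|\,\frac{\lambda\,d\xi}{\pi(\lambda^2+\xi^2)}.
\]

\item[(F4) Integer weights~\cite{MTT}.] Every linear threshold function on $\{0,1\}^p$ has a representation whose weights and threshold are integers of magnitude $2^{O(p\log p)}$.
\end{description}

\end{document}
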